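# Path Cardinality Constraints in Clos Networks: The Power of the Second Path

Claude

*Autonomous unpublished manuscript*

**Abstract—We study how much rate is lost when each user of a three-stage Clos network with unit capacities may use at most $W$ paths. With one path, the worst-case loss is known to be a constant fraction, however large the number $n$ of middle switches. We show that with two paths every user can keep a fraction $1-\tilde O(n^{-1/3})$ of its multipath rate, where $\tilde O$ hides a power of the logarithm of the network size. Thus, in networks of size polynomial in $n$, two paths asymptotically attain the multipath optimum for all nonnegative concave utilities. For $\log_2 n\le W\le\sqrt n/2$ and more than $2n$ switches on each side, we prove that the worst-case loss is $1/(W\sqrt n)$ up to such logarithmic factors. The routings are found by an offline randomized polynomial-time algorithm.**

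## I. Introduction

Most data centers are built as Clos networks, in which a source can reach its destination through any of $n$ middle switches, or *relays*. Spreading every connection evenly over all relays uses the network perfectly. In practice a connection is kept on one path, or on a few paths under multipath TCP [1].

Bi, Tan and Tang [2] asked what performance is attainable when each user is allowed $W$ paths, and how to attain it. Their work extends the study of the cost of not splitting [3], [4]. For general concave utilities, the bounds in [2], [5], [6] are of Shapley–Folkman type: in a network with $L$ links, about $L$ users may suffer. Such bounds are strong when users far outnumber links. A Clos network with one user per server, however, has fewer users than links. The relaxation in [2] is exact for throughput maximization in a relay network with one destination. The Clos network is the version of that example with many destinations, and we consider it with arbitrary concave utilities.

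For $W=1$, Clos networks have been studied extensively. Ferreira et al. [7] showed that the worst-case congestion lies between $3/2$ and $9/5$, so a third of the rate may be lost. One may instead add relays, as in the problem of Chung and Ross [8]. Then $5n/4$ relays can be necessary [9], and $\lceil 20n/9\rceil$ suffice [10]. Gajjala and Khan [11] recently proved that $(2+o(1))n$ suffice even if only the total traffic of each switch is bounded by $n$, and that the factor 2 is then optimal.

For $W\ge2$, splitting each user into equal parts and applying the method of Melen and Turner [12] gives congestion $1+1/W$. To our knowledge, no bound on the loss that vanishes as $n$ grows was known for any fixed $W$. It is therefore natural to ask whether every fixed path budget costs a fixed fraction of the capacity.

This paper shows that it does not. For three-stage networks with unit capacities, we make two contributions:

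- For $2\le W\le\sqrt n$, every user can keep all but a fraction
$$\tilde O\!\left(\frac{n^{\gamma_W}}{W\sqrt n}\right),\qquad \gamma_W=\frac1{4\lfloor W/2\rfloor+2},$$
of any multipath allocation. Here $\tilde O$ hides a fixed power of $\log L$. For $W=2$ the loss is $\tilde O(n^{-1/3})$, regardless of the number of users and their rates.
- For $W\le\sqrt n/2$ and at least $4W\sqrt n+1$ switches on each side, a loss of $1/(24W\sqrt n)$ can be unavoidable. This matches the upper bound up to logarithmic factors once $W\ge\log_2 n$. It also shows that zero loss requires order $\sqrt n$ paths.

Several ingredients come from earlier work. These are McNaughton's wrap-around rule [13], the pairing of random items in bin packing [14], dependent rounding [15], and its analysis by concave estimators [16]. Grouping parallel demands and fitting the remaining demands around them also appears, without splitting, in [11]. The counting in our lower bound resembles the load bound for quorum systems [17].

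Section II gives the model, and Section III proves the lower bound. Section IV assigns suitably shaped pieces of traffic to relays. Section V produces these pieces and proves the main theorem. Section VI applies it to utility maximization, and Section VII concludes.

## II. Model and Notation

The network has $r$ ingress switches, $n$ relays and $r$ egress switches. Ingress and egress switches are called *edge switches*. Each is joined to every relay by a link of capacity 1, giving $L=2nr$ internal links. Each edge switch also has $n$ access links of capacity 1.

There are $N$ users. User $i$ enters by a given access link of an ingress switch and leaves by a given access link of an egress switch. It has one path through each relay $j$, on which it sends at rate $x^i_j$. Its utility $U^i$ is concave and nondecreasing. The *sparse routing* problem of [2] is

$$
\begin{aligned}
\max\quad&\sum_{i=1}^N U^i(\|x^i\|_1)\\
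\text{s.t.}\quad&\text{every link carries at most }1,\\
&x\ge0,\qquad \|x^i\|_0\le W\quad\forall i,
\end{aligned}\tag{1}
$$

where $\|\cdot\|_0$ counts nonzero entries. Let $opt_S$ be its value, and let $opt_M$ be the value without the cardinality constraints.

A rate vector $d=(d_1,\dots,d_N)$ is *admissible* if it respects the access links. By even splitting, these are exactly the rate vectors of multipath routing. We call $d$ *$W$-routable* if some $x\ge 0$ with $\|x^i\|_1=d_i$ and $\|x^i\|_0\le W$ respects the internal links.

The *loss* $\epsilon^*(n,r,W)$ is the least $\epsilon$ such that $(1-\epsilon)d$ is $W$-routable for every set of users and every admissible $d$. The results quoted above give $\epsilon^*\le1/(W+1)$, and $\epsilon^*\ge1/3$ for $W=1$, $n\ge2$ and suitable $r$.

Throughout, $\tilde O(f)$ means at most $Cf\log^C L$ for an absolute constant $C$. In proving upper bounds we may therefore assume that $L$ is large. Running times count arithmetic operations.

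We use two standard tools.

- *Dependent rounding* [15]. Given nonnegative values on the edges of a bipartite multigraph, repeatedly take a cycle or a maximal path of nonintegral edges. Alternately add and subtract along it a random mean-zero amount, chosen so that some edge reaches an integer and none passes one. At the end, every edge value and every vertex total has been rounded to its floor or ceiling, with its mean preserved.
- *Bernstein's inequality.* If $S$ is a sum of independent variables in $[0,c]$, then with probability at least $1-2e^{-\lambda}$,
$$|S-\mathbb ES|\le\sqrt{2c\lambda\,\mathbb ES}+c\lambda.\tag{2}$$
Its proof uses only an upper bound on the moment generating function.

## III. A Lower Bound

**Theorem 1:** Let $1\le W\le\sqrt n/2$ and $r\ge4W\sqrt n+1$. There are users and an admissible $d$ such that every $W$-routable $d'\le d$ satisfies
$$\sum_i(d_i-d_i')\ge\frac1{24W\sqrt n}\sum_i d_i .$$
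In particular, $\epsilon^*(n,r,W)\ge1/(24W\sqrt n)$.

*Proof:* Put $t=\lfloor\sqrt n/(2W)\rfloor$ and $q=4W^2t$. Then $t\ge\sqrt n/(4W)$, $qt\le n$ and $2q+1\le r$. Take ingress switches $I_0,I_a,I'_b$ and egress switches $O_0,O_a,O'_b$, where $1\le a,b\le q$. There are three kinds of users:

- *Fillers:* $n-t$ users of rate 1 from $I_a$ to $O_a$ for each $a$, and as many from $I'_b$ to $O'_b$ for each $b$.
- *Hub users:* $t$ users of rate 1 from $I_0$ to each $O_a$, and as many from each $I'_b$ to $O_0$.
- *Cross users:* $t$ users of rate $1/q$ from $I_a$ to $O'_b$ for each pair $(a,b)$.

Give each unit-rate user its own access links, and place the cross users $q$ to an access link. The resulting $d$ is admissible. The cross demand totals $qt$, and the whole demand totals $2qn+qt\le3qn$.

Fix a routing of $d'$, and let $\Delta=\sum_i(d_i-d'_i)$. On relay $j$, let $f_a(j)$ be the hub traffic entering $O_a$, and let $f'_b(j)$ be the hub traffic leaving $I'_b$.

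The links $(I_a,j)$ and $(j,O_a)$ carry the same filler traffic. Hence the cross traffic on $(I_a,j)$ is at most $f_a(j)$ plus the idle capacity of $(j,O_a)$. Summed over $j$, this idle capacity equals the shortfall of the users ending at $O_a$. The symmetric statement holds for $(j,O'_b)$ and the users starting at $I'_b$.

We can therefore delete cross traffic, in total no more than the shortfall of the fillers and hub users, so that at most $f_a(j)$ remains on $(I_a,j)$ and at most $f'_b(j)$ remains on $(j,O'_b)$. Let $Y_j$ be the cross traffic remaining on relay $j$. Then
$$\sum_jY_j\ge qt-\Delta .$$

Let $\alpha_j$ count the $a$ with $f_a(j)>0$, and let $\beta_j$ count the $b$ with $f'_b(j)>0$. The cardinality constraints give $\sum_j\alpha_j\le qtW$ and $\sum_j\beta_j\le qtW$.

The capacity of $(I_0,j)$ gives $Y_j\le\sum_af_a(j)\le1$. Each pair $(a,b)$ has demand $t/q$, so also $Y_j\le\alpha_j\beta_jt/q$. Consequently
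$$Y_j\le\sqrt{\alpha_j\beta_jt/q}\le\frac{\alpha_j+\beta_j}{4W}.$$
Summing over $j$ yields $\Delta\ge qt/2$. This is at least a fraction $t/(6n)\ge1/(24W\sqrt n)$ of the demand. ■

## IV. Assigning Pieces to Relays

A *piece* is an amount of traffic between an ingress switch and an egress switch that will be sent through a single relay. We view it as an edge of a bipartite multigraph on the edge switches, and call the amount its *length*. A *piece system with $T$ types* consists of:

- a multigraph $G$ of pieces of length 1, with arbitrary multiplicities;
- for each type $t=1,\dots,T$, a positive integer $\kappa_t$ and two multigraphs $H_t^+,H_t^-$, each with edge multiplicity at most 2.

All pieces of $H_t^+$ have a common length, as do those of $H_t^-$, and these two lengths sum to $1/\kappa_t$. We allow $H_t^-$ to be empty, with length 0. Write $\kappa_H=\kappa_t$ for $H=H_t^\pm$, and $\kappa_G=1$.

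The *load* of a set $F$ of pieces at a switch $v$ is
$$\Lambda_F(v)=\deg_{F\cap G}(v)+\sum_{t=1}^T\frac{\max\{\deg_{F\cap H_t^+}(v),\ \deg_{F\cap H_t^-}(v)\}}{\kappa_t}.$$
It is at least the total length of the pieces of $F$ at $v$. We omit the subscript when $F$ is the whole system.

Our goal is to partition a system of load $mB$ into about $m$ sets of load at most $B$. In this section $m,B,T$ are positive integers not exceeding $L$, and
$$\lambda=20\ln L,\qquad J=2\lceil\log_2L\rceil+2,\qquad \mu=\lceil40J\sqrt\lambda\rceil .$$
The first lemma extracts one set, which takes roughly a fraction $\theta$ of every degree.

**Lemma 2:** Let $\theta>0$ and $\max\{\mu\sqrt\theta,1/L\}\le\eta\le1$. Suppose that
$$\theta\Lambda(v)+T\eta\le B\quad\text{for all }v.\tag{3}$$
One can draw a set $F$ with $\Lambda_F\le B$, together with mean-zero variables $\xi^H(v)\in[-2,2]$, such that with probability at least $1-L^{-10}$,
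$$\frac{\deg_{F\cap H}(v)}{\kappa_H}\ge\theta\,\frac{\deg_H(v)}{\kappa_H}-\eta+\xi^H(v)\tag{4}$$
for every switch $v$ and every graph $H$ of the system.

*Proof:* We first select the unit pieces while reserving room for each type. We then fill the reserved room fractionally, and finally round.

*Step 1.* Give each edge of $G$ the value $\theta$. For every $v$ and $t$, attach to $v$ a pendant edge of value
$$p_{v,t}=\theta\max_\pm\deg_{H_t^\pm}(v)/\kappa_t+\eta .$$
By (3), the total at $v$ is at most $B$. Apply dependent rounding. Put in $F$ the edges of $G$ that are rounded to 1, and let $X_{v,t}$ be the rounded pendant values. Then
$$\deg_{F\cap G}(v)+\sum_tX_{v,t}\le B.\tag{5}$$
Inequality (4) holds for $G$ with $\xi^G(v)=\deg_{F\cap G}(v)-\theta\deg_G(v)$.

Fix a type and drop the index $t$. We claim that (2) holds for $S=\sum_vc_vX_v$ whenever $0\le c_v\le c$ and all the switches in the sum lie on one side.

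To see this, let $y_v\in[0,1]$ be the current value of the pendant edge minus $\lfloor p_v\rfloor$. A rounding move changes at most two of these variables, because a pendant edge can only be an end of the chosen path. If it changes two, the path has even length, so they move by opposite amounts. Hence, for every real $s$, the product
$$\prod_v\bigl(1+(e^{sc_v}-1)y_v\bigr)$$
is concave along each move, and its expectation never increases. The moment generating function of $S$ is therefore at most its value under independent rounding. This proves the claim.

*Step 2.* Fix $H=H_t^\pm$ and write $\kappa=\kappa_t$. Put $R_v=X_v/p_v$, so that $\mathbb ER_v=1$. Put $\sigma=4\sqrt{\theta\lambda}$, so that $\eta\ge10J\sigma$.

The *level* of $v$ is the largest power of two not exceeding $p_v$. Since $1/L\le p_v\le L$, there are at most $J$ levels. Partition $H$ into blocks according to the levels of the ingress and egress ends. Each switch belongs to at most $J$ blocks.

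Consider one block, and let $q$ be the smaller of its two levels. Then $q>\eta/2\ge5\sigma$. For a switch $v$ of the block, define the following sums over its edges in the block:
$$Y_v=\frac\theta\kappa\sum_{e=vw}1,\qquad Z_v=\frac\theta\kappa\sum_{e=vw}R_w .$$
We have $\mathbb EZ_v=Y_v$. Since multiplicities are at most 2, each $X_w$ has coefficient at most $2\theta/q$ in $Z_v$. By (2),
$$|Z_v-Y_v|\le\frac\sigma2\sqrt{\frac{Y_v}q}+\frac{\sigma^2}{8q}\le
\begin{cases}\sigma&\text{if }Y_v\le2q,\\ \sigma Y_v/q&\text{if }Y_v>2q.\end{cases}\tag{6}$$
With probability at least $1-L^{-10}$, this holds for all graphs, blocks and switches at once. Assume for now that it does.

Call $v$ *heavy* in the block if $Y_v>2q$. A switch of level $q$ has $Y_v\le p_v<2q$, so no edge of the block has two heavy ends. Set $\nu_v=Y_v/Z_v$ if $v$ is heavy, and $\nu_v=1$ otherwise. By (6), $|\nu_v-1|\le5\sigma/(4q)\le1/4$. Give each edge $e=vw$ of the block the value
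$$z_e=\theta R_vR_w\nu_v\nu_w .$$
Since $R_v\le1+1/\eta\le2/\eta$, we have $z_e\le5\theta/\eta^2\le1$.

If $v$ is heavy, the sum of $z_e/\kappa$ over its edges in the block is exactly $R_vY_v$. Otherwise the sum differs from $R_vY_v$ by at most
$$R_v\Bigl(\sigma+(2q+\sigma)\frac{5\sigma}{4q}\Bigr)\le4\sigma R_v .$$
Let $z(v)$ be the total value at $v$ over all blocks of $H$. Adding these estimates and using $4J\sigma\le\eta$, we obtain
$$R_va_v\le\frac{z(v)}\kappa\le R_vp_v=X_v,\qquad a_v:=\theta\frac{\deg_H(v)}\kappa-\eta .\tag{7}$$
If (6) fails anywhere, set $z=0$ instead. The upper bound in (7) then still holds.

*Step 3.* Apply dependent rounding to $z$ in each $H_t^\pm$, and add the selected edges to $F$. Since $\kappa X_v$ is an integer, $\deg_{F\cap H}(v)\le\kappa X_v$. Together with (5), this gives $\Lambda_F\le B$. Define
$$\xi^H(v)=(R_v-1)a_v+\frac{\deg_{F\cap H}(v)-z(v)}\kappa .$$
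Both terms have mean zero. Both are at most 1 in absolute value, the first because $|a_v|\le p_v$. When (6) holds, the lower bound in (7) gives (4). ■

We apply Lemma 2 repeatedly, keeping the remaining load close to a prescribed curve $\Phi$.

**Algorithm 1 (Relay Assignment):** Set $A=60T\mu$, $k_0=4A^2$ and $\Phi(k)=kB-A\sqrt k$. Let $M$ be the least integer with $M\ge k_0$ and $\Phi(M)\ge mB$.

1) For $k=M,M-1,\dots,k_0+1$, apply Lemma 2 to the remaining pieces with
$$\theta_k=1-\frac{\Phi(k-1)}{\Phi(k)},\qquad\eta_k=\mu\sqrt{2/k}.$$
Output the resulting set and remove its pieces. Abort if (3) or (4) fails.

2) Decompose each remaining graph $H$ into as few matchings as possible, and merge these $B\kappa_H$ at a time. Output the resulting sets, uniting the $j$th set of $H_t^+$ with the $j$th set of $H_t^-$.

**Theorem 3:** Suppose $\Lambda(v)\le mB$ for all $v$. With probability at least $1-L^{-5}$, Algorithm 1 partitions the pieces into at most
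$$m+O\!\left(\frac{T\mu\sqrt m}{B}+T^3\mu^2\right)$$
sets, each of load at most $B$.

*Proof:* For $k\ge k_0$ we have $\Phi(k)\ge kB/2$, and $\Phi(k)/k$ is increasing. It follows that, for $k>k_0$,
$$0<\theta_k\le\frac2k,\qquad\theta_k\Phi(k)\le B-\frac A{2\sqrt k}.\tag{8}$$
If step 1 is nonempty, the minimality of $M$ gives $M\le2m\le2L$. Thus $\theta_k$ and $\eta_k$ lie in the range required by Lemma 2.

Fix $H$ and $v$. Let $D_k$ be the degree of $v$ in what remains of $H$ after rounds $M,\dots,k+1$, divided by $\kappa_H$. Let $\xi_k$ be the variable $\xi^H(v)$ of round $k$, taken to be zero if that round is not executed. These variables are martingale differences.

As long as the algorithm has not aborted, (4) gives $D_{k-1}\le(1-\theta_k)D_k+\eta_k-\xi_k$. Therefore
$$D_k\le\frac{\Phi(k)}{\Phi(M)}D_M+\sum_{j=k+1}^M\frac{\Phi(k)}{\Phi(j-1)}(\eta_j-\xi_j).$$
The $j$th coefficient is at most $k/(j-1)$, so the terms $\eta_j$ contribute at most
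$$\sqrt2\,\mu k\sum_{i\ge k}i^{-3/2}\le5\mu\sqrt k .$$
The squares of the coefficients sum to at most $2k$. By Azuma's inequality, the terms $-\xi_j$ contribute at most $\mu\sqrt k$, except with probability $e^{-\mu^2/16}\le L^{-20}$.

Take a union bound over $H,v,k$ and over the failure events of Lemma 2. With probability at least $1-L^{-5}$, inequality (4) never fails, and at every stage reached,
$$D_k\le\frac{\Phi(k)}{\Phi(M)}D_M+6\mu\sqrt k .$$
The remaining load is then at most $\Phi(k)+12T\mu\sqrt k$. By (8), the left side of (3) in round $k$ is at most
$$B-\frac A{2\sqrt k}+\frac{24T\mu}{\sqrt k}+\frac{\sqrt2\,T\mu}{\sqrt k}\le B .$$
By induction, the algorithm does not abort.

After step 1, the load is at most $\Phi(k_0)+12T\mu\sqrt{k_0}\le k_0B$. By König's theorem, each remaining $H$ is a union of $k_0B\kappa_H$ matchings. Step 2 thus outputs at most $(T+1)k_0$ sets, each of load at most $B$.

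The total number of sets is at most $M+Tk_0$. Since $\Phi((\sqrt m+A/B)^2)\ge mB$, we have $M\le\max\{k_0,(\sqrt m+A/B)^2+1\}$, and the bound follows. ■

## V. Cutting the Traffic into Pieces

A *bundle* is the set of all users with a given ingress switch and egress switch. We lay its users end to end as intervals of lengths $d_i$, starting at 0, and cover them by consecutive pieces. The part of a user that lies in a piece follows that piece's relay. A user whose interior meets at most $W$ pieces therefore uses at most $W$ paths.

When $W$ is small, pieces of many different lengths are needed, while the error in Theorem 3 grows with the number of types. We will therefore divide the relays into $Q$ groups, each handling few types. The next lemma keeps the groups equally loaded. Write $[Q]=\{1,\dots,Q\}$.

**Lemma 4:** For $Q\ge2$, there is a bipartite graph between indices $k\in[Q]$ and groups $g\in[Q]$ with the following properties.

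1) Each group has $O(\log^2Q)$ neighbors.
2) For every $K\in[Q]$, there are distributions $\pi_K(\cdot\mid k)$, $k\in[K]$, each supported on the neighbors of $k$, whose average is uniform on the groups.

*Proof:* Join $k$ and $g$ independently with probability $\min\{1,32\ln Q/k\}$. By (2), property 1 holds with probability at least $3/4$.

By the max-flow min-cut theorem, property 2 fails for $K$ only if there are nonempty sets $P\subseteq[K]$ of indices and $S\subseteq[Q]$ of groups, with no edge between them, such that $|P|/K+|S|/Q>1$. A given pair has no edge with probability at most $Q^{-32|P||S|/K}$.

If $|P|\ge K/2$, put $s=|S|$. Then $|[K]\setminus P|<s$. Otherwise $|S|>Q/2$, and we put $s=\lceil Q|P|/K\rceil$. Then $|P|\le s$ and $|[Q]\setminus S|<s$.

In each case there are at most $Q^{2s}$ pairs with a given $s$, and $|P||S|/K\ge s/4$. Property 2 therefore fails with probability at most $2Q\sum_{s\ge1}Q^{-6s}<1/4$. ■

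Such a graph and its distributions can be found by sampling and solving flow problems.

We now cut the bundles at random positions. This makes complementary lengths equally likely, so that their numbers nearly agree at every switch at once.

**Lemma 5:** Let $Q$ be a power of two with $4\le Q\le L$. Let $\ell\ge1$ and $1\le m\le L$ be integers, and put $\delta=(2/Q)^\ell$. Suppose all $d_i\le1$, and the total rate at each edge switch is at most $(1-\delta)(Qm-1)$. Then a random construction gives, with probability at least $1-L^{-5}$, a cover of the bundles by pieces such that:

1) every user meets at most $2\ell$ pieces;
2) the pieces form $Q$ piece systems, each with $O(\log^4L)$ types and load at most $m+\tilde O(\sqrt m)$.

*Proof:* *Step 1: cutting.* Let $\tau=\lceil\log_2L\rceil$. Divide the total rate of each bundle by $1-\delta$, and round the result up to a multiple $w$ of $2^{-\tau}$. A switch has at most $r\le2^\tau$ bundles, so their values $w$ sum to at most $Qm$.

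Each bundle is processed in at most $\ell$ stages, starting with residual $\rho=w$ and stopping if $\rho=0$. In a stage, let $h$ be the least power of two with $Qh\ge\min\{\rho,1\}$, and let $a=\lfloor\rho/h\rfloor$. The stage covers the next interval of length $ah$ as follows.

- If $\rho\ge1$, then $h=1/Q$. Choose $u$ uniformly from $\{0,\dots,Q-1\}$, and cut at $uh,\ uh+1,\ uh+2,\dots$. This gives some unit pieces and two *end pieces*, of lengths $uh$ and $((a-u)\bmod Q)h$. Put $a^*=Q-1$.
- If $\rho<1$, choose $u$ uniformly from $\{0,\dots,a\}$. Cut the interval into two end pieces, of lengths $uh$ and $(a-u)h$. Put $a^*=a$.

In both cases, the length of each end piece is uniform on $\{0,h,\dots,a^*h\}$, where $a^*\le Q$ and $Qh\le1$. Pieces of length zero are discarded. The new residual is $\rho-ah<h<2\rho/Q$, and it does not depend on $u$.

The stages cover a length of at least $(1-\delta)w$, so they cover all users of the bundle. The case $\rho\ge1$ can occur only in the first stage. Since $d_i\le1$, the interior of a user contains at most one cut of that stage. Each later stage adds two cut points, namely its starting point and its internal cut. This proves property 1.

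Every positive residual is a multiple of $2^{-\tau}$. Hence $h$ takes at most $\tau+1$ values over all bundles and stages. Within a bundle, $h$ strictly decreases from stage to stage.

*Step 2: types.* For a given stage, partition $\{1,\dots,a^*\}$ as follows. Let $2^b$ be the largest power of two not exceeding $a^*$, and let $K=a^*-2^b$. Remove the *run* $\{2^b-K,\dots,2^b+K\}$, and repeat on the initial segment that remains. Each run consists of its center $2^b$ and the pairs $2^b\pm k$ for $k\in[K]$.

An end piece whose length $(2^b\pm k)h$ belongs to this run receives the type $t=(h,b,k)$.

- If $k\ge1$, it is placed in $H_t^\pm$ according to its sign, and $1/\kappa_t=2^{b+1}h$. Here $2^b<a^*\le Q$, so $2^{b+1}h\le1$.
- If $k=0$, it is placed in $H_t^+$, and $1/\kappa_t=2^bh\le1$.

Thus $\kappa_t$ is a positive integer. Unit pieces other than end pieces are placed in $G$. A bundle has at most two end pieces for each $h$, so multiplicities in $H_t^\pm$ are at most 2.

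*Step 3: groups.* Send a piece with $k\ge1$ to a group drawn from $\pi_K(\cdot\mid k)$, where $K$ is the parameter of its run. Send every other piece to a uniformly random group. These choices are independent. By Lemma 4, each group can receive only $O(\log^4L)$ types.

Fix a group and a switch $v$. The two lengths in a pair are equally likely and are sent to groups by the same rule. Hence $H_t^+$ and $H_t^-$ have equal expected degrees at $v$ whenever $k\ge1$. It follows that
$$\mathbb E\deg_G(v)+\sum_t\max_\pm\mathbb E\deg_{H_t^\pm}(v)/\kappa_t\tag{9}$$
equals the expected total length of the group's pieces at $v$.

All pairs in a run have the same probability and the same total length. By property 2 of Lemma 4, they contribute equally to all groups in expectation. So do the other pieces. Therefore (9) is at most $Qm/Q=m$.

Each degree in $H_t^\pm$ is a sum of independent variables in $[0,2]$, one for each bundle. The number of pieces that a bundle places in $G$ takes at most two consecutive values, so the degree in the group's part of $G$ is a sum of independent Bernoulli variables. By (2) and a union bound, with the stated probability every $\deg_H(v)/\kappa_H$ exceeds its mean by at most $\tilde O(\sqrt m)$. Summing over the types proves property 2. ■

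For example, take $Q=8$ and $w=3/4$. The cut produces two lengths that are each uniform on $\{0,\frac18,\dots,\frac68\}$. The lengths $\frac28,\frac68$ form one type, and $\frac38,\frac58$ form another. The lengths $\frac48$ and $\frac18$ each fill a link with copies of themselves.

We can now prove the main result.

**Theorem 6:** Let $2\le W\le\sqrt n$ and $\gamma_W=1/(4\lfloor W/2\rfloor+2)$. There is an
$$\epsilon=\tilde O\!\left(\frac{n^{\gamma_W}}{W\sqrt n}\right)$$
with the following property. Every $d$ with all $d_i\le1$ and total rate at most $(1-\epsilon)n$ at each edge switch is $W$-routable. A routing can be found in randomized polynomial time. In particular, $\epsilon^*(n,r,W)\le\epsilon$.

*Proof:* Let $\tau=\lceil\log_2L\rceil$. In each case below, if the integer $m$ cannot be chosen positive, then the stated bound permits $\epsilon=1$ and there is nothing to prove.

Suppose first that $W<2\tau+2$. Put $\ell=\lfloor W/2\rfloor$, and let $Q$ be the power of two in $[2n^{1/(2\ell+1)},4n^{1/(2\ell+1)})$. Then both $\delta=(2/Q)^\ell$ and $\sqrt{Q/n}$ are $O(n^{-\ell/(2\ell+1)})$.

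Apply Lemma 5, and then Theorem 3 with $B=1$ to each of the $Q$ systems. Each system is partitioned into $m+\tilde O(\sqrt m)$ sets of load at most 1. For a suitable integer $m=n/Q-\tilde O(\sqrt{n/Q})$, there are at most $n$ sets in all. Assign each set to its own relay. All internal links are respected, and each user has at most $2\ell\le W$ paths.

The total rate allowed at a switch is
$$(1-\delta)(Qm-1)=n\left(1-\tilde O\bigl(n^{-\ell/(2\ell+1)}\bigr)\right).$$
Since $\ell/(2\ell+1)=1/2-\gamma_W$ and $W=O(\log L)$, this is the required bound.

Suppose now that $W\ge2\tau+2$. Put $B=\lfloor W/2\rfloor$, and measure rates in units of $1/B$. Links then have capacity $B$, and users have length at most $B$. Round each bundle's length up to a multiple of $2^{-\tau}$, which adds at most one unit at each switch. Cover the bundle by unit pieces, followed by one piece for each nonzero binary digit of the fractional part. A user meets at most $B+1+\tau\le W$ pieces.

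These pieces form a system with $\tau$ types, where $\kappa_t=2^t$ and $H_t^-$ is empty. Its load at each switch equals its total length there. If the original total rate at each switch is at most $m-1$, this load is at most $mB$. Theorem 3 then uses $m+\tilde O(\sqrt m/B+1)$ relays. Because $W\le\sqrt n$, this is at most $n$ for a suitable $m=n-\tilde O(\sqrt n/W)$. Hence $\epsilon=\tilde O(1/(W\sqrt n))$ suffices.

In both cases, the number of pieces and the work in every step are polynomial in $N$ and $L$. The output can be checked, and the construction repeated if it fails. ■

## VI. Consequences for Utility Maximization

**Corollary 7:** For the network of Section II with $n\ge4$, the following hold.

1) Let $2\le W\le\sqrt n$, and let $\epsilon\le1$ be as in Theorem 6. Problem (1) has a feasible solution that gives every user a fraction $1-\epsilon$ of its rate in a multipath optimum. If all $U^i(0)\ge0$, then $opt_S\ge(1-\epsilon)\,opt_M$. In particular, for $W=2$,
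$$opt_S\ge\bigl(1-\tilde O(n^{-1/3})\bigr)\,opt_M .$$

2) If $\log_2n\le W\le\sqrt n/2$ and $r\ge4W\sqrt n+1$, then
$$\frac1{24W\sqrt n}\le\epsilon^*(n,r,W)\le\tilde O\!\left(\frac1{W\sqrt n}\right).$$
The same bounds hold for the worst relative gap $1-opt_S/opt_M$ over all users and all nonnegative concave nondecreasing utilities.

*Proof:* Let $d$ be the optimal multipath rates, and apply Theorem 6 to $(1-\epsilon)d$. If $U^i(0)\ge0$, concavity gives $U^i((1-\epsilon)d_i)\ge(1-\epsilon)U^i(d_i)$. This proves part 1.

For $W\ge\log_2n$ we have $n^{\gamma_W}\le n^{1/(2W)}\le\sqrt2$, which gives the upper bounds in part 2. The lower bounds follow from Theorem 1, using $U^i(s)=\min\{s,d_i\}$ for the utility gap. ■

*Remark 1:* The guarantee holds user by user, so it also covers fairness objectives. For logarithmic utilities and $\epsilon<1$, each user loses at most $-\ln(1-\epsilon)$.

*Remark 2:* Theorem 6 does not depend on the number of access links, so it applies to oversubscribed networks. It also applies when relays are added. With $n$ access links per switch, $n+\tilde O(n^{2/3})$ relays carry every admissible demand in full on two paths per user. With one path, $5n/4$ relays can be necessary [9].

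*Remark 3:* A five-stage Clos network is obtained by replacing each relay with a three-stage network. The flows of the outer routing then become admissible users of the inner networks. Applying Theorem 6 at both levels shows that four paths per user lose at most the sum of the two losses.

## VII. Conclusion

We studied path cardinality constraints in three-stage Clos networks with unit capacities. When the network size is polynomial in the number $n$ of relays, one path per user can cost a constant fraction of the capacity, while two paths cost a vanishing fraction. With enough edge switches, the loss remains positive up to $\sqrt n/2$ paths. Between $\log_2n$ and $\sqrt n/2$ paths, it is $1/(W\sqrt n)$ up to logarithmic factors.

The upper bounds are asymptotic, and the factors hidden in them are too large to give useful guarantees at present switch sizes. The algorithm is also centralized and needs the rates in advance. For fixed $W\ge2$ the exact exponent of $n$ remains open. For $W=2$ in networks of polynomial size, our results place the worst-case loss between $n^{-1/2}$ and $n^{-1/3}$, up to logarithmic factors.
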